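\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rnd}[1]{\lfloor #1\rfloor_\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof, and a Correction, of the Regret Bound\\
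for Nash Q-learning in Linear Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cisneros-Velarde and Koyejo (2023) state that their algorithm NQOVI has regret
$\tilde{\cO}(\sqrt{Kd^3H^5})$ in general-sum linear Markov games, with no
condition on which stage equilibria it selects. We show that this is false as
stated: one fixed equilibrium solver causes linear regret. We then give a single
short proof of two corrected statements. First, the unchanged algorithm
satisfies the bound, with $H^4$ in place of $H^5$, under the stability property
that the original proof uses implicitly. Second, if the algorithm rounds its
parameters, caps the agents' estimates jointly, and enlarges its bonus by a
factor of at most $\sqrt H$, then the bound holds for every linear Markov game,
every solver and every number of agents.
\end{abstract}

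\section{Introduction}

Nash Q-learning \citep{HW03} is a basic method of multi-agent reinforcement
learning (MARL). Each agent keeps an estimate of its Q-function, and in each
state the agents play a Nash equilibrium of the \emph{stage game} formed by these
estimates. \citet{CK23} combined this scheme with the optimistic least-squares
value iteration of \citet{Jin20}, and called the result NQOVI. Their Theorem~3.1
asserts a regret of $\tilde{\cO}(\sqrt{Kd^3H^5})$ over $K$ episodes of length
$H$, with features of dimension $d$ and only a logarithmic dependence on the
number $n$ of agents.

Their proof has a gap. Its covering bound (Lemma~4.1 there) is proved for value
functions that share one policy $\pi_{-i}$ of the other agents. It is then
applied (Lemma~B.2 there) when $\pi_{-i}$ is computed from the data. This leads
to the question we study:

\emph{When does the stated guarantee hold, and how little is needed to prove it?}

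\paragraph{Contributions}
\begin{itemize}
\item The theorem cannot be proved verbatim. With three agents, $d=4$ and $H=2$,
NQOVI can have regret exactly $K$ (Proposition~\ref{prop:false}). One must add a
hypothesis or change the algorithm.
\item We prove both corrections (Theorem~\ref{thm:main}). The first keeps the
algorithm and its parameters, and improves the rate by $\sqrt H$. The second adds
no hypothesis, and recovers the stated rate, logarithmic factor and probability
for every $n$.
\item One argument covers both. It consists of a count, a regression estimate, a
backward induction and a sum over episodes. Its only external tools are
Hoeffding's lemma, Azuma's inequality and the number of regions of a hyperplane
arrangement.
\end{itemize}

\subsection{Related Works}

\textbf{Multi-agent RL.} The closest work besides \citet{CK23} is
\citet{Xie20}, on two-player zero-sum linear games. They observed that equilibria
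of general-sum stage games are not Lipschitz in the payoffs, that this defeats
the usual covering argument, and that rounding inside the algorithm restores it.
The idea of rounding is theirs. It is also used by \citet{ZL25} for robust
general-sum games and by \citet{Li26} for zero-sum games. \citet{Gon26} point out
that NQOVI is exposed to the instability of Nash equilibria, and move to a
smoother solution concept. We do not know of an earlier counterexample to the
theorem, or of an earlier use of the joint cap and the count by which we avoid a
polynomial dependence on $n$.

\textbf{Linear function approximation in RL.} The outline of our proof (uniform
concentration, optimism, elliptical potential) is that of \citet{Jin20}. The
Gaussian integration in Lemma~\ref{lem:reg} and the determinant computation in
Section~\ref{sec:final} are standard, and we follow \citet{APS11}. Bounding the
regret by the expected bonus along the played policy is also standard; see
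\citet{NP20} and \citet{FR23}. \citet{Zan20} and \citet{CR24} replace the usual
clipping of Q-values in single-agent problems, for other purposes.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:alg} states the
results, and Section~\ref{sec:proof} contains the whole proof of the regret
bound. The counterexample is in the Appendix and is not needed for that proof.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $\norm{\cdot}$ for the Euclidean norm, and
$\norm{v}_A=(v^\top Av)^{1/2}$. The operation $\rnd{\cdot}$ rounds each entry of
a vector or matrix down to a multiple of $\epsilon$. Inequalities between
functions are pointwise. The symbol $\cO$ hides absolute constants, and
$\tilde{\cO}$ also hides logarithms. Results of \citet{CK23} are numbered as in
their arXiv version.

\section{Preliminaries}
\label{sec:prelim}

An episodic Markov game has $n$ agents, a measurable state space $\cS$, a finite
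set $\cA=\cA_1\times\dots\times\cA_n$ of joint actions, and a horizon $H\ge2$.
Episodes start at $s_o$. If $a$ is played in state $x$ at step $h$, then agent
$i$ receives $r^i_h(x,a)\in[0,1]$ and the next state has law
$\mathcal P_h(\cdot\mid x,a)$. Let $\Pe_hf(x,a)$ be the mean of $f$ under this
law. For a product Markov policy $\pi$, the values of agent $i$ are given by
$V^{i,\pi}_{H+1}=0$ and
\[
Q^{i,\pi}_h=r^i_h+\Pe_hV^{i,\pi}_{h+1},\qquad
V^{i,\pi}_h(x)=\E_{a\sim\pi_h(x)}Q^{i,\pi}_h(x,a).
\]
The superscript $(i,\nu,\pi_{-i})$ means that agent $i$ deviates to the policy
$\nu$.

\textbf{Linear Markov games.} We assume that there is a known map
$\phi:\cS\times\cA\to\R^d$, with $d\ge2$ and $\norm{\phi}\le1$, such that
\[
r^i_h(x,a)=\phi(x,a)^\top\theta^i_h,\qquad
\mathcal P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot).
\]
The unknown vectors $\theta^i_h$ have norm at most $\sqrt d$. The unknown
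$\R^d$-valued measures $\mu_h$ have total variation at most $\sqrt d$, so
$\norm{\int f\,d\mu_h}\le\sqrt d\sup|f|$.

\textbf{Performance metric.} If $\pi^k$ is played in episode $k$, then
\[
\Reg(K)=\sum_{k=1}^K\max_{i\in[n]}\sup_\nu
\Big(V^{i,\nu,\pi^k_{-i}}_1(s_o)-V^{i,\pi^k}_1(s_o)\Big).
\]

\textbf{Static games.} A static game is a tuple $(g_1,\dots,g_n)$ of payoff
functions on $\cA$. A \emph{solver} is a Borel map $\NE$, fixed before learning
starts, that assigns to each static game one of its mixed Nash equilibria.

\section{The algorithm and its guarantees}
\label{sec:alg}

Algorithm~\ref{alg:main} shows NQOVI, with the regularizer $\lambda=1$ of the
original theorem, next to a variant that we call \emph{rounded NQOVI}. They
differ in two lines. The variant rounds its parameters, and it applies the cap
$H$ only where the estimates of all agents reach $H$. We abbreviate
$\phi^\tau_h=\phi(x^\tau_h,a^\tau_h)$.

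\begin{algorithm}[ht]
\caption{NQOVI and rounded NQOVI (lines involving $i$ are run for all $i\in[n]$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\beta$, a solver $\NE$. Set $\epsilon=1/(2dK)$ and
$V^{i,k}_{H+1}=0$ for all $k$.
\FOR{$k=1,\dots,K$}
\FOR{$h=H,\dots,1$}
\STATE $\Lambda^k_h\gets I+\sum_{\tau<k}\phi^\tau_h(\phi^\tau_h)^\top$
\STATE $w^{i,k}_h\gets(\Lambda^k_h)^{-1}\sum_{\tau<k}\phi^\tau_h
\big[r^i_h(x^\tau_h,a^\tau_h)+V^{i,k}_{h+1}(x^\tau_{h+1})\big]$
\STATE \emph{NQOVI:} $(\bar\Lambda^k_h,\bar w^{i,k}_h)\gets(\Lambda^k_h,w^{i,k}_h)$\\
\emph{Rounded:} $(\bar\Lambda^k_h,\bar w^{i,k}_h)\gets(\rnd{\Lambda^k_h},\rnd{w^{i,k}_h})$
\STATE $b^k_h\gets\beta\norm{\phi}_{(\bar\Lambda^k_h)^{-1}}$ and
$U^{i,k}_h\gets\phi^\top\bar w^{i,k}_h+b^k_h$
\STATE \emph{NQOVI:} $Q^{i,k}_h\gets\min\{U^{i,k}_h,H\}$\\
\emph{Rounded:} $Q^{i,k}_h\gets H$ where $\min_jU^{j,k}_h\ge H$, and
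$Q^{i,k}_h\gets U^{i,k}_h$ elsewhere
\STATE $\pi^k_h(x)\gets\NE\big(Q^{1,k}_h(x,\cdot),\dots,Q^{n,k}_h(x,\cdot)\big)$
and $V^{i,k}_h(x)\gets\E_{a\sim\pi^k_h(x)}Q^{i,k}_h(x,a)$
\ENDFOR
\STATE Play $\pi^k$ from $x^k_1=s_o$, and record the states $x^k_h$, the actions
$a^k_h$ and the rewards.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Reading of the original pseudocode]
The backward pass printed in \citet{CK23} solves the stage game at $x^k_{h+1}$,
which has not yet been observed. We follow their proofs, in which the regression
target is $V^{i,k}_{h+1}(x^\tau_{h+1})$. Line~9 only has to be evaluated at
visited states.
\end{remark}

Let $\iota=\log(dKH/\delta)$. The original theorem claims that, for an absolute
constant $c_\beta$ and $\beta=c_\beta dH\sqrt\iota$, NQOVI has regret
$\cO(\sqrt{Kd^3H^5\iota^2})$ with probability at least $1-(n+2)\delta$. The next
statement, proved in the Appendix, refutes this for $\delta=1/20$.

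\begin{proposition}[A correction is necessary]
\label{prop:false}
For every $c_\beta>0$ and $\delta\in(0,1)$ there is a solver with the following
property. For every sufficiently large $K$ there is a finite linear Markov game
with $n=3$, $d=4$ and $H=2$ on which NQOVI with $\beta=c_\beta dH\sqrt\iota$ has
$\Reg(K)=K$ with probability at least $1/2$.
\end{proposition}

What the original covering argument needs is the following property.

\begin{definition}[Stable payoffs]
NQOVI has \emph{stable payoffs} if there are non-random measurable maps
$F^i_h:\cS\times\R^{\cA}\to\R$, $1$-Lipschitz in the second argument for the
supremum norm, such that always $V^{i,k}_h(x)=F^i_h(x,Q^{i,k}_h(x,\cdot))$.
\end{definition}

The class covered in \citet[Lemma~4.1]{CK23} is the case
$F^i_h(x,g)=\max_{a_i}\E_{a_{-i}\sim\pi_{-i}(x)}g(a)$ with $\pi_{-i}$ fixed.
Payoffs are also stable when $n=1$, and under either condition of \citet{HW03}.
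Indeed, a global optimal equilibrium pays $\max_ag(a)$, and a saddle equilibrium
pays $\max_{\nu}\min_{a_{-i}}\E_{a_i\sim\nu}g(a)$.

\begin{theorem}[Regret bound]
\label{thm:main}
There is an absolute constant $c_\beta>0$ such that the following holds for every
linear Markov game and every $\delta\in(0,1)$. Let $\beta=c_\beta dH\sqrt{m\iota}$
and consider either
\begin{enumerate}[label=(\roman*)]
\item NQOVI with stable payoffs, and $m=1$; or
\item rounded NQOVI with an arbitrary solver, and $m=\min\{H,\lceil n/d\rceil\}$.
\end{enumerate}
Then, with probability at least $1-(n+2)\delta$,
\[
\Reg(K)\le6\beta H\sqrt{dK\iota}=6c_\beta\sqrt{Kd^3H^4m\iota^2}
\le6c_\beta\sqrt{Kd^3H^5\iota^2}.
\]
\end{theorem}

\textbf{The number of agents.} The joint cap is needed only when $n>dH$. For
$n\le dH$ the proof of (ii) applies equally to the original cap. For $n\le d$ we
also have $m=1$, so rounding is then the only change required.

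\textbf{Comparison with the original proof.} Three steps become shorter.
First, we compare each regression with its own Bellman target. This removes the
comparison with an arbitrary policy and the linear representation of that
policy's Q-function. Second, the function class is counted on a grid that does
not depend on $\beta$, so there is no implicit inequality to solve for $c_\beta$.
Third, the expected bonus of an episode is the same for all agents, and we
concentrate it directly. One martingale with $K$ increments replaces two with
$KH$ increments, which also saves a factor $\sqrt H$. For $m=1$ the rate is the
single-agent rate of \citet{Jin20}.

\section{Proving the main result}
\label{sec:proof}

We may assume $n\le1/\delta$, since otherwise the claim is vacuous. We may also
assume $\beta\le\sqrt K$, since otherwise it follows from $\Reg(K)\le HK$. Note
that $\iota>1$. We drop the index $k$ until Section~\ref{sec:final}.

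Rounding moves a vector by at most $\sqrt d\,\epsilon$, and a $d\times d$ matrix
by at most $d\epsilon\le1/2$ in operator norm. So in both versions
\begin{equation}
\label{eq:round}
I\preceq\Lambda_h\preceq KI,\qquad
\tfrac12\Lambda_h\preceq\bar\Lambda_h\preceq\tfrac32\Lambda_h,\qquad
\norm{\bar w^i_h-w^i_h}_{\Lambda_h}\le1 .
\end{equation}
Call an episode \emph{$h$-bounded} if $0\le V^j_t\le4H$ for all $j\in[n]$ and all
$t\ge h$. Only the first lemma treats (i) and (ii) separately.

\begin{lemma}[Counting the value functions]
\label{lem:count}
There are an absolute constant $C$ and a non-random set $\cV$ of measurable
functions $\cS\to[0,4H]$, with $\log|\cV|\le Cd^2m\iota$, such that the following
holds for all $h\in[H+1]$. In every $h$-bounded episode, each $V^i_h$ is
uniformly within $2/\sqrt K$ of a member of $\cV$.
\end{lemma}

\begin{proof}
The zero function serves for $h=H+1$, so let $h\le H$. We may ignore the range of
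the approximating functions, because truncating them to $[0,4H]$ does not
increase the error. Let $G=\epsilon\mathbb Z\cap[-5HK,5HK]$ and $M=nd|G|$. Then
$\log(M+1)=\cO(\iota)$. In an $h$-bounded episode, line~5 gives
$\norm{w^i_h}\le5HK$. Hence the roundings of $w^i_h$, $\Lambda_h$ and
$\beta^2\Lambda_h^{-1}$ have all their entries in $G$.

\emph{Case (i).} The function
$Q'=\min\{\phi^\top\rnd{w^i_h}+|\phi^\top\rnd{\beta^2\Lambda_h^{-1}}\phi|^{1/2},H\}$
differs from $Q^i_h$ by at most $\sqrt d\,\epsilon+\sqrt{d\epsilon}\le2/\sqrt K$.
So $x\mapsto F^i_h(x,Q'(x,\cdot))$ is within $2/\sqrt K$ of $V^i_h$. There are at
most $nH|G|^{d+d^2}$ such functions.

\emph{Case (ii).} Here $V^i_h$ is determined exactly by $i$, $\bar\Lambda_h$ and
the tuple $W_h=(\bar w^1_h,\dots,\bar w^n_h)$. Let $\cW_h$ be the set of values
that $W_h$ takes in $h$-bounded episodes, over all possible histories. It
suffices to show that $|\cW_h|\le(M+1)^{3d^2m}$. If $n\le dH$, this follows from
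$|\cW_h|\le|G|^{nd}$.

Otherwise $m=H$. The policy, the bonus and the set of capped pairs $(x,a)$ are
common to all agents. Therefore
$V^i_{h+1}(x)=\psi(x)^\top\bar w^i_{h+1}+\rho(x)$ for some $\psi$ and $\rho$ that
do not depend on $i$; for $h=H$ take $\bar w^i_{H+1}=0$ and $\cW_{H+1}=\{0\}$.
Substituting this and $r^i_h=\phi^\top\theta^i_h$ into line~5 gives
\[
w^i_h=\Gamma\theta^i_h+\Gamma'\bar w^i_{h+1}+\gamma\qquad\text{for all }i\in[n],
\]
where $\Gamma,\Gamma'\in\R^{d\times d}$ and $\gamma\in\R^d$ depend on the data
but not on $i$. Fix $W_{h+1}\in\cW_{h+1}$. The $nd$ entries of $(w^i_h)_i$ are
then fixed linear forms in $(\Gamma,\Gamma',\gamma)\in\R^D$, where
$D=2d^2+d\le3d^2$. Their roundings are determined by which of the $M$
inequalities ``entry $\ge g$'', $g\in G$, hold. Any $M$ linear inequalities on
$\R^D$ have at most $(M+1)^D$ truth patterns.\footnote{This is the classical fact
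that $M$ hyperplanes cut $\R^D$ into at most
$\sum_{j\le D}\binom Mj\le(M+1)^D$ open regions \citep[Section~6.1]{Mat02}. To
apply it to weak inequalities, pick one point for each pattern and lower all
thresholds slightly.} Hence $|\cW_h|\le(M+1)^{3d^2}|\cW_{h+1}|$, and iterating
gives $|\cW_h|\le(M+1)^{3d^2H}$.
\end{proof}

\begin{lemma}[Regression error]
\label{lem:reg}
Let $c_\beta=30+3\sqrt{8(C+1)}$. With probability at least $1-\delta$, for all
$h\in[H]$, all $(h+1)$-bounded episodes and all $i\in[n]$,
\begin{equation}
\label{eq:sandwich}
\tfrac12b_h\le U^i_h-r^i_h-\Pe_hV^i_{h+1}\le\tfrac32b_h .
\end{equation}
\end{lemma}

\begin{proof}
For given $k$ and $h$, let
$Z(f)=\sum_{\tau<k}\phi^\tau_h\,[f(x^\tau_{h+1})-\Pe_hf(x^\tau_h,a^\tau_h)]$.
Fix $f\in\cV$. Given the history up to $a^\tau_h$, the $\tau$th bracket has mean
zero and lies in an interval of length $4H$. Hoeffding's lemma says that such a
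variable $\eta$ satisfies $\E e^{t\eta}\le e^{2H^2t^2}$. Applying it term by term
gives
\[
\E\exp\Big(\frac{u^\top Z(f)}{2H}-\frac12u^\top(\Lambda_h-I)u\Big)\le1
\qquad\text{for all }u\in\R^d .
\]
Averaging over a standard Gaussian $u$ turns the integrand into
$(\det\Lambda_h)^{-1/2}\exp(\norm{Z(f)}^2_{\Lambda_h^{-1}}/(8H^2))$, and
$\det\Lambda_h\le K^d$. By Markov's inequality and a union bound, with
probability at least $1-\delta$, all $k$, $h$ and $f\in\cV$ satisfy
\begin{equation}
\label{eq:conc}
\norm{Z(f)}^2_{\Lambda_h^{-1}}\le8H^2\log\big(K^{d/2}KH|\cV|/\delta\big)
\le8(C+1)d^2H^2m\iota .
\end{equation}

Assume \eqref{eq:conc}, take an $(h+1)$-bounded episode, and let $f\in\cV$ be
within $2/\sqrt K$ of $V=V^i_{h+1}$. Since
$\sum_{\tau<k}\phi^\tau_h(\phi^\tau_h)^\top\preceq\Lambda_h$, we have
$\norm{\sum_{\tau<k}\phi^\tau_hy_\tau}_{\Lambda_h^{-1}}\le\norm{y}$ for every
$y\in\R^{k-1}$. In particular $\norm{Z(V-f)}_{\Lambda_h^{-1}}\le4$.

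By linearity of the game, $r^i_h+\Pe_hV=\phi^\top w^*$, where
$w^*=\theta^i_h+\int V\,d\mu_h$ has norm at most $5H\sqrt d$. Line~5 can be
rewritten as $\Lambda_h(w^i_h-w^*)=Z(V)-w^*$. With \eqref{eq:round} and
\eqref{eq:conc}, this gives
\[
\norm{\bar w^i_h-w^*}_{\Lambda_h}
\le1+\norm{Z(f)}_{\Lambda_h^{-1}}+4+5H\sqrt d\le\beta/3 .
\]
So $|\phi^\top(\bar w^i_h-w^*)|\le\frac\beta3\norm{\phi}_{\Lambda_h^{-1}}
\le\frac12b_h$, by Cauchy--Schwarz and \eqref{eq:round}. This is
\eqref{eq:sandwich}.
\end{proof}

Let $B_h(x)=\E_\pi[\sum_{t=h}^Hb_t(x_t,a_t)\mid x_h=x]$ be the expected remaining
bonus under the policy $\pi$ of the current episode.

\begin{lemma}[Optimism and boundedness]
\label{lem:opt}
On the event of Lemma~\ref{lem:reg}, in every episode, for all $h\in[H+1]$, all
agents $i,j$ and all policies $\nu$ of agent $i$,
\begin{gather}
0\le V^{i,\nu,\pi_{-i}}_h\le V^i_h\le V^{i,\pi}_h+\tfrac32B_h,\label{eq:opt}\\
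V^i_h\le\min\{3V^j_h+H+1-h,\;4H\}.\label{eq:bdd}
\end{gather}
\end{lemma}

\begin{proof}
Both claims are trivial at step $H+1$. Assume them at all steps after $h$. The
episode is then $(h+1)$-bounded, so \eqref{eq:sandwich} holds. Either cap
satisfies $\min\{U^i_h,H\}\le Q^i_h\le U^i_h$. Therefore
\[
Q^{i,\nu,\pi_{-i}}_h\le\min\{r^i_h+\Pe_hV^i_{h+1},H\}\le Q^i_h\le U^i_h
\le Q^{i,\pi}_h+\tfrac32(b_h+\Pe_hB_{h+1}).
\]
Averaging the upper bound on $Q^i_h$ over $\pi_h(x)$ gives the last inequality in
\eqref{eq:opt}. Averaging the lower bound over $\nu_h(x)\times\pi_{-i,h}(x)$
gives the middle one, because $\pi_h(x)$ is a Nash equilibrium of the stage game.

Next, \eqref{eq:sandwich} for $i$ and $j$, together with \eqref{eq:bdd} at step
$h+1$, gives
\[
U^i_h\le1+\Pe_hV^i_{h+1}+\tfrac32b_h
\le3\big(\Pe_hV^j_{h+1}+\tfrac12b_h\big)+H+1-h\le3U^j_h+H+1-h .
\]
At each $(x,a)$, either $Q^j_h=U^j_h$ or $Q^j_h=H\ge Q^i_h$. In both cases
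$Q^i_h\le3Q^j_h+H+1-h$. At each $(x,a)$ some $j$ has $Q^j_h\le H$, so also
$Q^i_h\le4H$. Averaging over $\pi_h(x)$ gives \eqref{eq:bdd}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:final}

Let $z^k_h=\norm{\phi^k_h}_{(\Lambda^k_h)^{-1}}\in[0,1]$ and
$Y_k=\sum_hz^k_h\in[0,H]$. Write $\E_k$ for expectation given the first $k-1$
episodes. On the event of Lemma~\ref{lem:reg}, \eqref{eq:opt} and
\eqref{eq:round} give
\[
\Reg(K)\le\frac32\sum_{k=1}^KB^k_1(s_o)\le\frac{3\beta}{\sqrt2}\sum_{k=1}^K\E_kY_k .
\]
The martingale differences $\E_kY_k-Y_k$ are bounded by $H$ in absolute value. By
Azuma's inequality, their sum is at most $H\sqrt{2K\iota}\le H\sqrt{dK\iota}$
with probability at least $1-\delta$.

Finally, $\det\Lambda^{k+1}_h=(1+(z^k_h)^2)\det\Lambda^k_h$, and
$t\le2\log(1+t)$ on $[0,1]$. Hence
\[
\sum_{k=1}^K(z^k_h)^2\le2\log\det\Lambda^{K+1}_h\le2d\log(K+1)\le2d\iota ,
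\]
and Cauchy--Schwarz gives $\sum_kY_k\le H\sqrt{2dK\iota}$. Thus, with probability
at least $1-2\delta\ge1-(n+2)\delta$,
\[
\Reg(K)\le\frac{3(1+\sqrt2)}{\sqrt2}\,\beta H\sqrt{dK\iota}\le6\beta H\sqrt{dK\iota}.
\]
This proves the theorem.\qed

\section{Conclusion}

The regret bound announced for NQOVI fails for unrestricted solvers, because a
solver can read the past data off the exact payoffs. It holds once the value
functions are confined to a small fixed family, either by stability or by
rounding. After that count, the proof is a short single-agent argument in which
the equilibrium inequality is used once.

The solver in our counterexample is contrived and relies on exact arithmetic. We
have not settled whether some specially designed exact solver makes the unchanged
algorithm succeed on every game. Nor do we know whether the factor $m$ is needed
in Theorem~\ref{thm:main}(ii).

\begin{thebibliography}{99}

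\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Cassel and Rosenberg(2024)]{CR24}
A.~Cassel and A.~Rosenberg.
Warm-up free policy optimization: Improved regret in linear Markov decision
processes. arXiv:2407.03065, 2024.

\bibitem[Cisneros-Velarde and Koyejo(2023)]{CK23}
P.~Cisneros-Velarde and S.~Koyejo.
Finite-sample guarantees for Nash Q-learning with linear function approximation.
In \emph{Uncertainty in Artificial Intelligence}, PMLR 216:424--432, 2023.
arXiv:2303.00177.

\bibitem[Foster and Rakhlin(2023)]{FR23}
D.~J. Foster and A.~Rakhlin.
Foundations of reinforcement learning and interactive decision making.
arXiv:2312.16730, 2023.

\bibitem[Gonzales et~al.(2026)]{Gon26}
J.~Gonzales, M.~Horwitz, E.~Mazumdar, and L.~J. Ratliff.
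Strategically robust multi-agent reinforcement learning with linear function
approximation. arXiv:2603.09208, 2026.

\bibitem[Hu and Wellman(2003)]{HW03}
J.~Hu and M.~P. Wellman.
Nash Q-learning for general-sum stochastic games.
\emph{Journal of Machine Learning Research}, 4:1039--1069, 2003.

\bibitem[Jin et~al.(2020)]{Jin20}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan.
Provably efficient reinforcement learning with linear function approximation.
In \emph{Conference on Learning Theory}, 2020.

\bibitem[Li et~al.(2026)]{Li26}
X.~Li, Q.~Di, Q.~Zhao, and Q.~Gu.
Nearly minimax optimal reinforcement learning for two-player zero-sum linear
Markov games. arXiv:2612.45316.

\bibitem[Matou\v{s}ek(2002)]{Mat02}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Neu and Pike-Burke(2020)]{NP20}
G.~Neu and C.~Pike-Burke.
A unifying view of optimism in episodic reinforcement learning.
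arXiv:2007.01891, 2020.

\bibitem[Xie et~al.(2020)]{Xie20}
Q.~Xie, Y.~Chen, Z.~Wang, and Z.~Yang.
Learning zero-sum simultaneous-move Markov games using function approximation and
correlated equilibrium. In \emph{Conference on Learning Theory}, 2020.
arXiv:2002.07066.

\bibitem[Zanette et~al.(2020)]{Zan20}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric.
Frequentist regret bounds for randomized least-squares value iteration.
In \emph{Artificial Intelligence and Statistics}, 2020. arXiv:1911.00567.

\bibitem[Zheng and Lin(2025)]{ZL25}
Z.~Zheng and Y.~Lin.
Distributionally robust online Markov game with linear function approximation.
arXiv:2511.07831, 2025.

\end{thebibliography}

\appendix

\section{Proving Proposition~\ref{prop:false}}

The solver will recognize from the payoffs whether a state has been visited. At
visited states, which supply the regression targets, it selects an equilibrium of
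maximal optimistic value. At new states, where play takes place, it selects one
that never tests this optimism.

Let $\cB$ be the countable set of those values
$8c_\beta\sqrt{\log(8K/\delta)}$, $K\ge1$, that are at least $2$. For $d=4$,
$H=2$ and all large $K$ we have $\beta\in\cB$. Each of the three agents has
actions $\{0,1\}$. Write $\mathbf0=(0,0,0)$ and $\mathbf1=(1,1,1)$.

\textbf{Recognizing visited states.} Choose a countably infinite set
$X_\infty\subset(0,1)$ that is algebraically independent over the countable field
$\mathbb Q(\cB)$. For $y\in X_\infty$ and finite $S\subset X_\infty$, put
\[
u(y)=(y,1-y,0,0)^\top,\qquad
q(y,S)=u(y)^\top\Big(I+\sum_{s\in S}u(s)u(s)^\top\Big)^{-1}u(y),
\]
and define the countable set
\[
T=\big\{\beta\sqrt{q(y,S)}:\ \beta\in\cB,\ S\subset X_\infty\text{ finite},\
y\in S\big\}\setminus\{2\}.
\]
We claim that
\begin{equation}
\label{eq:fresh}
\beta'\sqrt{q(y',S')}\notin T\qquad\text{whenever }\beta'\in\cB\text{ and }y'\notin S'.
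\end{equation}
Suppose instead that $\beta'^2q(y',S')=\beta^2q(y,S)$ with $y\in S$. Both sides
are rational functions over $\mathbb Q(\cB)$ of finitely many elements of
$X_\infty$, with denominators that are positive at all real points. By algebraic
independence, the equality persists when these elements are replaced by arbitrary
real numbers. The right side stays at most $\beta^2$, because $y\in S$. The left
side tends to infinity as $y'\to\infty$ with the other variables fixed, because
$y'\notin S'$. This contradiction proves \eqref{eq:fresh}.

\textbf{The solver.} Given $(g_1,g_2,g_3)$, return $\mathbf0$ if it is a Nash
equilibrium and $g_1(\mathbf0)\notin T$. Failing that, return $\mathbf1$ if it is
a Nash equilibrium. Failing that, return the lexicographically least Nash
equilibrium. This is a Borel function of the payoffs alone, and it does not
depend on $K$.

\textbf{The game.} Take $X\subset X_\infty$ with $|X|=K^2$, and let
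$\cS=\{s_o\}\cup X$. With $e_1,\dots,e_4$ the standard basis and $y\in X$, set
\[
\phi(s_o,a)=\begin{cases}e_1&\text{if agent 1 plays }0,\\
e_4&\text{if agent 1 plays }1,\end{cases}
\qquad
\phi(y,a)=\begin{cases}u(y)&\text{if the majority plays }0,\\
e_3&\text{if the majority plays }1.\end{cases}
\]
Every feature has norm at most $1$ and coordinates summing to $1$. Let each
coordinate of $\mu_h$ be the uniform distribution on $X$. Then $\mu_h$ has total
variation $2=\sqrt d$, and every transition is uniform on $X$. Let
$\theta^1_1=e_4$ and let all other $\theta^i_h$ be zero. So the only reward is
$1$, paid to agent~1 for playing $1$ at $s_o$ in the first step.

\textbf{The run.} The states $x^1_2,\dots,x^K_2$ are independent and uniform on
$X$, so they are distinct with probability at least $1-\binom K2/K^2\ge1/2$. On
this event we show by induction on $k$ that $\mathbf0$ is played at both steps of
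every episode. Assume this for the episodes before $k$, and let
$S=\{x^\tau_2:\tau<k\}$.

At step $2$ we have $w^{i,k}_2=0$ and $\Lambda^k_2=I+\sum_{s\in S}u(s)u(s)^\top$.
Hence, for every agent $i$ and every $y\in X$,
\[
Q^{i,k}_2(y,\mathbf0)=\min\{\beta\sqrt{q(y,S)},2\},\qquad
Q^{i,k}_2(y,\mathbf1)=\min\{\beta,2\}=2 .
\]
Both $\mathbf0$ and $\mathbf1$ are Nash equilibria, since one agent cannot
overturn a unanimous vote. If $y\notin S$, the solver returns $\mathbf0$, by
\eqref{eq:fresh} and because $2\notin T$. In particular $a^k_2=\mathbf0$. If
$y\in S$, then either $Q^{i,k}_2(y,\mathbf0)=2$, or this number lies in $T$ and
the solver returns $\mathbf1$. In both cases $V^{i,k}_2(y)=2$.

At step $1$, all past features are therefore $e_1$ and all regression targets are
$2$. Since $\beta\ge2$,
\[
Q^{i,k}_1(s_o,\mathbf0)=\min\Big\{\frac{2(k-1)}k+\frac\beta{\sqrt k},\,2\Big\}=2
\qquad\text{for every }i .
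\]
No payoff exceeds $2$, so $\mathbf0$ is a Nash equilibrium. The solver returns it
because $2\notin T$. This completes the induction.

In every episode agent~1 thus has value $0$, and would have value $1$ by
deviating at $s_o$. The other agents always have value $0$. Hence
$\Reg(K)=K$.\qed

\end{document}
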